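\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\DS}{\mathrm{D}S}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Almost Everywhere Newton Differentiability in the Maximum Norm for Solution Maps of Obstacle Problems:\\ The Sharp Exponent $p=d-1$}
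\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christof and Wachsmuth have shown that the solution map of the bilateral obstacle problem on $\Omega\subset\R^d$ is Newton differentiable from $L^p(\Omega)$ to $H_0^1(\Omega)\cap L^q(\Omega)$ for $p>\max(1,d/2)$ and all finite $q$. They assume that $\Omega$ is bounded and mildly regular and that the obstacles are strictly separated and have Laplacians in $L^p(\Omega)$. Under the same assumptions, with $d\ge2$ and $p<\infty$, we settle the endpoint $q=\infty$ for almost every load, that is, up to a Haar null set. If $p\ge d-1$, then their derivative satisfies the Newton condition in the maximum norm at almost every load. If $p<d-1$, then every candidate for a derivative violates this condition at almost every load whose solution touches an obstacle, even when the obstacles are constant. Both results come from a dichotomy for the free boundary: for almost every load with contact, the contact set is Wiener regular if $p\ge d-1$ and thin at one of its points if $p<d-1$.
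\end{abstract}

\section{Introduction and summary of results}\label{sec:1}

We study the map $S\colon u\mapsto y$ that assigns to a load $u$ the solution of the obstacle problem
\begin{equation}\label{VI}\tag{VI}
y\in K,\qquad \langle-\Delta y-u,v-y\rangle\ge0\quad\forall v\in K,
\end{equation}
with $K:=\{v\in H_0^1(\Omega)\mid\psi\le v\le\phi\text{ a.e.}\}$. The set $\Omega\subset\R^d$, $d\ge2$, is open, bounded, and mildly regular (Lipschitz is enough). The obstacles $\psi$ and $\phi$ are continuous, strictly separated from each other and from the boundary datum, and have Laplacians in $L^p(\Omega)$ for an exponent $d/2<p<\infty$. Assumption~\ref{ass:main} gives the details.

In this setting, $S$ is Lipschitz continuous from $L^p(\Omega)$ to $L^\infty(\Omega)$. Christof and Wachsmuth \cite[Theorem~6.20]{CW} proved that it is Newton differentiable from $L^p(\Omega)$ to $H_0^1(\Omega)\cap L^q(\Omega)$ for every $q<\infty$, with a derivative $\DS$ that consists of solution operators of Poisson problems on subsets of $\Omega$. We ask how much of this theorem survives for $q=\infty$. More precisely, given a set-valued map $\GG$ whose values are nonempty sets of bounded linear operators from $L^p(\Omega)$ to $L^\infty(\Omega)$, we ask for which loads $u$ one has
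\begin{equation}\label{N}\tag{N}
\sup_{G\in\GG(u+h)}\frac{\|S(u+h)-S(u)-Gh\|_{L^\infty(\Omega)}}{\|h\|_{L^p(\Omega)}}\to0\qquad\text{as }0<\|h\|_{L^p(\Omega)}\to0.
\end{equation}
The answer changes abruptly at $p=d-1$. With ``almost every'' understood in the sense of Haar null sets, our two main results are the following.
\begin{itemize}
\item If $p\ge d-1$, then \eqref{N} holds with $\GG=\DS$ at almost every $u\in L^p(\Omega)$; see Theorem~\ref{th:positive}.
\item If $p<d-1$, then, for \emph{every} choice of $\GG$, condition \eqref{N} fails at almost every $u\in L^p(\Omega)$ for which $S(u)$ touches an obstacle; see Theorem~\ref{th:negative}.
\end{itemize}
Both statements hold for all admissible domains and obstacles. Near a load without contact, $S$ is linear, so the restriction in the second statement cannot be removed. For $d=2$, only the first case occurs. For $d=3$, the threshold is the exponent $p=2$ used in the optimal control application of \cite[section~7]{CW}, and it lies on the favorable side.

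Let us relate these results to the literature. The directional differentiability of $S$ in $H_0^1(\Omega)$ is due to Mignot \cite{Mignot} and Haraux \cite{Haraux}. Newton differentiability, the property behind the semismooth Newton method \cite{HIK,Ulbrich}, was established for unilateral problems in Lebesgue spaces with finite exponent in \cite{CW23}, and then in the energy space and for two obstacles in \cite{CW}. These theorems and variants of them have since been applied to quasi-variational inequalities \cite{ACHP} and to inverse homogenization \cite{CPU}, and the splitting idea of \cite{CW} has led to directional differentiability for bilateral parabolic problems \cite{BC}. When the data and the free boundary are smooth, much finer expansions are available \cite{SS}. We know of no earlier almost everywhere result for $S$ in the maximum norm for $d\ge2$. The infinite-dimensional Rademacher theorem does not provide one, because spaces of continuous functions on $\Omega$ lack the Radon--Nikod\'ym property; see \cite[chapters~5 and~6]{BL}.

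Our analysis reduces \eqref{N} to a question about the free boundary, namely whether the contact set is thin at one of its points in the sense of potential theory. The first result is therefore a generic regularity theorem. Its closest relatives are those of Monneau \cite{Monneau} and of Figalli, Ros-Oton, and Serra \cite{FRS}. The latter show, for the equation $\Delta y=\one_{\{y>0\}}$ and strictly monotone families of solutions, that the singular set is $\mathcal H^{d-4}$-negligible for almost every parameter. From these works we borrow the strategy of comparing two solutions whose bad points are close and then covering the parameter space. We obtain only Wiener regularity, which is much weaker than smoothness, but we obtain it at every contact point, in every dimension, for merely integrable data, and without a nondegeneracy condition.

The second result rests on a self-similar family of wells over a Cantor set, in the spirit of Whitney's example for Sard's theorem \cite{Whitney}. The heights of the bottoms of the wells fill an interval, and they do so in a way that survives both perturbations of the load and the forces exerted by the obstacle. A rough count explains the exponent. A well of radius and depth $r$ contributes $r^{d-p}$ to the $p$th power of the norm of the load. It takes $1/r$ such wells to cover an interval of heights with resolution $r$. The total cost $r^{d-1-p}$ tends to zero precisely when $p<d-1$.

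The paper is organized as follows. Sections~\ref{sec:2} and~\ref{sec:3} contain the notation and the facts about \eqref{VI} that we need. Section~\ref{sec:4} characterizes differentiability in the maximum norm and relates it to \eqref{N}. Sections~\ref{sec:5} and~\ref{sec:6} treat the cases $p\ge d-1$ and $p<d-1$, respectively. Section~\ref{sec:7} gives two examples with constant obstacles.

\section{Notation and basic concepts}\label{sec:2}

We write $B_r(x)$ for an open ball, $B_r:=B_r(0)$, $|E|$ for the Lebesgue measure of a set, and $\one_E$ for its indicator function. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $\|v\|_{H_0^1}:=\|\nabla v\|_2$. The space $C_0(\Omega)$ consists of the functions in $C(\bar\Omega)$ that vanish on $\partial\Omega$. For an open set $O\subset\Omega$ and $h\in H^{-1}(\Omega)$, we denote by $\SSS(O)h$ the solution $v\in H_0^1(O)$ of $-\Delta v=h$ in $O$, extended by zero. For $d\ge3$, $Uf$ is the Newtonian potential of $f$, so that $-\Delta Uf=f$. Here $f$ is extended by zero to $\R^d$. The constant $C$ may change from line to line.

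For a ball $B$ of radius $r$, we put $[v]_B:=|B|^{-1}\int_B|v|\dd x$. If $q>d/2$ and $f\in L^q(B)$, then the solution $P\in H_0^1(B)$ of $-\Delta P=f$ belongs to $C_0(B)$, and standard bounds for the Green function give
\begin{equation}\label{eq:green}
\sup_B|P|\le Cr^{2-d/q}\|f\|_{L^q(B)},\qquad [P]_B\le Cr^{2-d}\|f\|_{L^1(B)}.
\end{equation}
The first constant depends on $d$ and $q$, the second only on $d$.

Following Christensen \cite{Christensen}, a universally measurable subset $E$ of a separable Banach space $X$ is called \emph{Haar null} if there is an $X$-valued random variable $\xi$ with $\PP(u+\xi\in E)=0$ for all $u\in X$. Subsets of such sets are called Haar null too. Countable unions of Haar null sets are Haar null, Haar null sets have empty interior, and in finite dimensions they are the Lebesgue null sets. A property holds for \emph{almost every} $u$ if it holds outside a Haar null set; this is also known as prevalence \cite{HSY}. In particular, a universally measurable set is Haar null if it meets every translate of some fixed finite-dimensional subspace in a Lebesgue null set. We also recall that projections of Borel sets in products of Polish spaces are universally measurable.

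For a compact subset $Z$ of an open set $B\subset\R^d$, let
\[
\capa(Z,B):=\inf\Big\{\int|\nabla\varphi|^2\dd x\;\Big|\;\varphi\in C_c^\infty(B),\ \varphi\ge1\text{ on }Z\Big\}.
\]
For a closed set $A$, put
\[
\gamma(A,x,r):=r^{2-d}\capa\big(A\cap\bar B_r(x),B_{2r}(x)\big).
\]
The set $A$ is \emph{thin} at $x$ if $\sum_{j\ge0}\gamma(A,x,2^{-j})<\infty$. We call $A$ \emph{Wiener regular} if it is thin at none of its own points. We use the classical criteria for regular boundary points in the following form; see \cite{KM} and \cite[chapters~6 and~7]{AG}.

\begin{theorem}[criteria of Wiener and Bouligand]\label{th:wiener}
Let $O\subset\R^d$, $d\ge2$, be open and bounded, let $x\in\partial O$, and let $p>d/2$. If $\R^d\setminus O$ is not thin at $x$, then every $v\in H_0^1(O)$ with $\Delta v\in L^p(O)$ satisfies $v(z)\to0$ as $O\ni z\to x$. If $\R^d\setminus O$ is thin at $x$, then no positive superharmonic function on $O$ tends to zero at $x$.
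\end{theorem}

\section{Preliminaries on the obstacle problem}\label{sec:3}

From now on, we work under \cite[Assumption~6.1]{CW} with $d\ge2$ and $p<\infty$. (For $d=1$, the energy norm controls the maximum norm and there is nothing to prove.)

\begin{assumption}[standing assumptions for the rest of the paper]\label{ass:main}~
\begin{itemize}
\item $d\ge2$, $d/2<p<\infty$, and $\Omega\subset\R^d$ is nonempty, open, and bounded;
\item every $v\in H_0^1(\Omega)$ with $\Delta v\in L^p(\Omega)$ belongs to $C_0(\Omega)$;
\item $\psi,\phi\in C(\bar\Omega)\cap H^1(\Omega)$ and $\Delta\psi,\Delta\phi\in L^p(\Omega)$;
\item for some $c_*>0$, one has $\phi-\psi\ge c_*$ in $\Omega$, and $\psi\le-c_*$ and $\phi\ge c_*$ on $\partial\Omega$.
\end{itemize}
\end{assumption}

For $u\in L^p(\Omega)$, the function $S(u)$ is continuous. We denote the multiplier, the contact sets, and the inactive set by
\begin{gather*}
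M(u):=u+\Delta S(u),\qquad A_\psi(u):=\{S(u)=\psi\},\qquad A^\phi(u):=\{S(u)=\phi\},\\
A(u):=A_\psi(u)\cup A^\phi(u),\qquad I(u):=\Omega\setminus A(u).
\end{gather*}
The next statement collects the comparison principle and Propositions~3.2, 3.4, and~6.10, Lemma~6.4 (with its proof), and Theorem~6.20 of \cite{CW}.

\begin{theorem}[known properties of $S$]\label{th:known}~
\begin{enumerate}
\item The map $S\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz, order preserving, and Hadamard directionally differentiable. Its directional derivatives are denoted by $S'(u;h)$.
\item The maps $S\colon L^p(\Omega)\to C_0(\Omega)$ and $M\colon L^p(\Omega)\to L^1(\Omega)$ are Lipschitz. For $u\in L^p(\Omega)$, one has
\begin{equation}\label{eq:LS}
|\Delta S(u)|\le|u|+|\Delta\psi|+|\Delta\phi|\quad\text{a.e.\ in }\Omega.
\end{equation}
Moreover, $M(u)\le0$ a.e.\ on $A_\psi(u)$, $M(u)\ge0$ a.e.\ on $A^\phi(u)$, and $M(u)=0$ a.e.\ on $I(u)$.
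\item Define
\[
\DS(u):=\{\SSS(O)\mid O\text{ open},\ I(u)\subset O\subset\Omega\setminus\supp M(u)\}.
\]
Then \eqref{N} holds with $\GG=\DS$ at every $u\in L^p(\Omega)$ if $L^\infty(\Omega)$ is replaced by $H_0^1(\Omega)\cap L^q(\Omega)$ with $q<\infty$.
\end{enumerate}
\end{theorem}

By (ii), $A(u)$ is a compact subset of $\Omega$, and every neighborhood of $A(u)$ contains $A(u+h)$ when $\|h\|_p$ is small. We need two further standard facts.

\begin{lemma}[subsolution properties]\label{lem:kato}
Let $u,h\in L^p(\Omega)$, $w:=S(u+h)-S(u)$, and $\sigma:=M(u+h)-M(u)$. Then $-\Delta w+\sigma=h$, $\sigma w\ge0$ a.e., and
\[
-\Delta|w|+|\sigma|\le|h|\quad\text{in }\Omega
\]
in the sense of distributions. If $d\ge3$, then $|w|\le U|h|$. Further, $-\Delta|\SSS(O)h|\le|h|$ in $\Omega$ for every open set $O\subset\Omega$.
\end{lemma}

\begin{proof}
The sign conditions in Theorem~\ref{th:known}(ii) give $\sigma w\ge0$. Kato's inequality then yields $-\Delta|w|\le\one_{\{w\ne0\}}(|h|-|\sigma|)$. Since $w\in W^{2,p}_{\mathrm{loc}}(\Omega)$, we have $\Delta w=0$, and hence $h=\sigma$, a.e.\ on $\{w=0\}$. The indicator function can thus be dropped. The bound $|w|\le U|h|$ follows from the maximum principle. For $v:=\SSS(O)h$, test the equation with $\varphi\max(-1,\min(1,nv))\in H_0^1(O)$, where $0\le\varphi\in C_c^\infty(\Omega)$, and let $n\to\infty$.
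\end{proof}

In what follows, $u+t$ is the load obtained by adding the constant $t\in\R$ to $u$.

\begin{lemma}[G\^ateaux points]\label{lem:gateaux}
If $u\in L^p(\Omega)$ and $t\mapsto S(u+t)\in H_0^1(\Omega)$ is differentiable at $t=0$, then
\begin{equation}\label{eq:gateaux}
S'(u;h)=\SSS(I(u))h\qquad\forall h\in H^{-1}(\Omega).
\end{equation}
In particular, \eqref{eq:gateaux} holds for almost every $u\in L^p(\Omega)$.
\end{lemma}

\begin{proof}
Let $h\in L^\infty(\Omega)$. Compact subsets of $I(u)$ stay inactive under small perturbations, so $-\Delta S'(u;h)=h$ in $I(u)$. The one-sided difference quotients are nonnegative on $A_\psi(u)$ and nonpositive on $A^\phi(u)$, and the same is true quasi-everywhere for their limit $S'(u;h)$. Hence $S'(u;1)=-S'(u;-1)$ vanishes quasi-everywhere on $A(u)$ and lies in $H_0^1(I(u))$; see \cite[Theorem~4.5]{HKM}. As $S$ is order preserving, $|S'(u;h)|\le\|h\|_\infty S'(u;1)$, and so $S'(u;h)\in H_0^1(I(u))$. This proves \eqref{eq:gateaux} for bounded $h$, and the general case follows by density.

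The loads that violate the hypothesis form a Borel set. It meets each line $\{u+t\mid t\in\R\}$ in a null set, because Lipschitz curves in a Hilbert space are differentiable almost everywhere.
\end{proof}

\section{A criterion for differentiability in the maximum norm}\label{sec:4}

We first show that, up to a Haar null set, \eqref{N} is decided by the geometry of the contact set.

\begin{definition}[regular loads]
A load $u\in L^p(\Omega)$ is \emph{regular} if the curve $t\mapsto S(u+t)\in C_0(\Omega)$ is differentiable at $t=0$. The set of regular loads is denoted by $\RR$.
\end{definition}

Since $S$ is continuous, $\RR$ is a Borel set.

\begin{theorem}[characterization of regular loads]\label{th:criterion}
For $u\in L^p(\Omega)$, the following are equivalent:
\begin{enumerate}
\item $u\in\RR$;
\item \eqref{eq:gateaux} holds and $A(u)$ is Wiener regular;
\item $S\colon L^p(\Omega)\to L^\infty(\Omega)$ is Fr\'echet differentiable at $u$.
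\end{enumerate}
If these conditions are satisfied, then \eqref{N} holds at $u$ with $\GG=\DS$.
\end{theorem}

\begin{proof}
Write $A:=A(u)$ and $I:=I(u)$. We may assume $A\ne\emptyset$, since otherwise $S=(-\Delta)^{-1}$ near $u$. Clearly (iii) implies (i). If (i) holds, then the derivative $\delta\in C_0(\Omega)$ of the curve equals both $S'(u;1)$ and $-S'(u;-1)$ and vanishes at every point of $A$. Lemma~\ref{lem:gateaux} gives \eqref{eq:gateaux}. In particular, $\delta=\SSS(I)1$ is positive and superharmonic in $I$. By Theorem~\ref{th:wiener}, $A$ is not thin at any point of $A\cap\partial I$, and it is certainly not thin at its interior points. This proves (ii).

Now assume (ii). Let $0<t_n\to0$, $\|h_n\|_p=1$, and $G_n\in\DS(u+t_nh_n)$. After passing to a subsequence, $h_n\to h$ weakly in $L^p(\Omega)$ and strongly in $H^{-1}(\Omega)$. Consider the three sequences
\begin{equation}\label{eq:three}
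\frac{S(u+t_nh_n)-S(u)}{t_n},\qquad G_nh_n,\qquad\SSS(I)h_n.
\end{equation}
To obtain (iii) and \eqref{N}, it suffices to show that their differences tend to zero in $L^\infty(\Omega)$.

By Theorem~\ref{th:known}(i), (iii) and \eqref{eq:gateaux}, all three sequences converge in $H_0^1(\Omega)$ to $\delta:=\SSS(I)h$. By Theorem~\ref{th:wiener}, $\delta$ is continuous in $\Omega$ and zero on $A$. Put $A_\rho:=\{\dist(\cdot,A)\le\rho\}$, with $\rho>0$ so small that $A_{3\rho}\subset\Omega$. If $v_n$ is any of the sequences in \eqref{eq:three}, then $-\Delta|v_n|\le|h_n|$ by Lemma~\ref{lem:kato}. The mean value inequality and \eqref{eq:green} give
\[
|v_n(x)|\le[v_n]_{B_\rho(x)}+C\rho^{2-d/p}\quad\text{for a.e.\ }x\in A_{2\rho}.
\]
Consequently,
\[
\limsup_{n\to\infty}\|v_n\|_{L^\infty(A_{2\rho})}\le\max_{A_{3\rho}}|\delta|+C\rho^{2-d/p}=:\varepsilon(\rho).
\]
For large $n$, we have $A(u+t_nh_n)\subset A_\rho$, and thus $-\Delta v_n=h_n$ in $\Omega\setminus A_\rho$. The difference of two of the functions in \eqref{eq:three} then lies in $H_0^1(\Omega)$ and is harmonic in $\Omega\setminus A_\rho$. By the weak maximum principle, its norm in $L^\infty(\Omega)$ equals its norm in $L^\infty(A_{2\rho})$. The upper limit of this norm is at most $2\varepsilon(\rho)$, and $\varepsilon(\rho)\to0$ as $\rho\to0$.
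\end{proof}

We do not claim that \eqref{N} forces an individual load to be regular. It does so almost everywhere, however, and for arbitrary $\GG$. A related finite-dimensional result can be found in \cite{GO}.

\begin{proposition}[almost everywhere necessity of regularity]\label{prop:anyG}
For every $\GG$, the set of loads $u\notin\RR$ at which \eqref{N} holds is Haar null.
\end{proposition}

\begin{proof}
For $m,j\in\mathbb N$, let $E_{m,j}$ be the set of all $u$ such that
\begin{equation}\label{eq:Emj}
\|S(v)-S(u)-G(v-u)\|_\infty\le\tfrac1m\|v-u\|_p\quad\text{whenever }\|v-u\|_p<\tfrac1j,\ G\in\GG(v).
\end{equation}
These sets are closed, and \eqref{N} holds exactly on the Borel set $E:=\bigcap_m\bigcup_jE_{m,j}$. Fix $u$. Almost every $t$ with $u+t\in E$ has the following property: for each $m$ there is $j$ such that $t$ is a density point of $T_m:=\{s\mid u+s\in E_{m,j}\}$. Fix such a $t$ and some $G\in\GG(u+t)$. Applying \eqref{eq:Emj} at the base point $u+s$ with $v=u+t$ gives
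\[
\|S(u+s)-S(u+t)-(s-t)G1\|_\infty\le\tfrac1m|\Omega|^{1/p}|s-t|
\]
for all $s\in T_m$ near $t$. An arbitrary $s$ lies within distance $o(|s-t|)$ of $T_m$, and $S$ is Lipschitz. The estimate therefore holds for all $s$ near $t$ up to an error $o(|s-t|)$. As $m$ was arbitrary, $u+t\in\RR$. Hence $E\setminus\RR$ is null on every line with direction $1$.
\end{proof}

\section{Maximum norm Newton differentiability for the case $p\ge d-1$}\label{sec:5}

In view of Lemma~\ref{lem:gateaux} and Theorem~\ref{th:criterion}, our task is to show that thin points are exceptional.

\begin{assumption}[standing assumption for section~\ref{sec:5}]
In addition to Assumption~\ref{ass:main}, $p\ge d-1$.
\end{assumption}

We will perturb the load so that the state changes locally by almost an affine function. A thin contact set is too small to screen such a perturbation, even at very small scales. The next two lemmas make this precise.

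\begin{lemma}[mass and capacity]\label{lem:mass}
Let $B$ be a ball and $Z\subset B$ compact. Suppose that $0\le v\in C(\bar B)$ and $0\le f\in L^p(B)$ satisfy $\Delta v\ge f$ in $B$. Then $\int_Zf\dd x\le\capa(Z,B)\sup_Bv$.
\end{lemma}

\begin{proof}
Let $P\in H_0^1(B)$ solve $-\Delta P=f\one_Z$. The function $v+P$ is subharmonic, so $P\le\sup_Bv$. For every $\varphi\in C_c^\infty(B)$ with $\varphi\ge1$ on $Z$, we get
\[
\Big(\int_Zf\Big)^2\le\Big(\int\nabla P\cdot\nabla\varphi\Big)^2\le\int_ZfP\int|\nabla\varphi|^2\le\sup_Bv\int_Zf\int|\nabla\varphi|^2.\qedhere
\]
\end{proof}

The second lemma is proved by an iteration of Campanato type. Since its errors are summable, no power of the radius is lost. This is what allows us to include the case $p=d-1$.

\begin{lemma}[persistence of constant and affine parts]\label{lem:persist}
There are numbers $\vartheta\in\{2^{-5},2^{-6},\dots\}$ and $\eta_0,c_0\in(0,1)$, depending only on $d$, with the following property. Let $m\in\{0,1\}$, $J\in\mathbb N$, and $r_j:=\vartheta^j$. Let $w\in C(\bar B_1)$ be such that $\Delta w\in L^p(B_1)$ and $|w|$ is subharmonic. Suppose that
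\[
[w-\ell]_{B_1}\le\eta_0\sup_{B_1}|\ell|
\]
for a polynomial $\ell$ of degree at most $m$, and that
\[
\int_{B_{r_j/16}}|\Delta w|\dd x\le\gamma_jr_j^{d-2}\sup_{B_{r_j/2}}|w|,\qquad0\le j<J,
\]
with numbers $\gamma_j\ge0$ whose sum is at most $\eta_0$. Then $\sup_{B_{r_J}}|w|\ge c_0r_J^m\sup_{B_1}|\ell|$.
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $d$. Let $\Pi_j$ be the orthogonal projection in $L^2(B_{r_j/16})$ onto the polynomials of degree at most $m$. It satisfies
\[
\sup_{B_{r_j}}|\Pi_jv|\le C[v]_{B_{r_j/16}}.
\]
Since $m\le1$ and homogeneous harmonic polynomials of different degrees are orthogonal, $\Pi_j$ maps a bounded harmonic function to its Taylor polynomial of degree $m$ at the origin. Put
\[
\ell_j:=\Pi_jw,\qquad a_j:=\sup_{B_{r_j}}|\ell_j|,\qquad e_j:=[w-\ell_j]_{B_{r_j}}.
\]
If $\eta_0$ is small, then $a_0\ge\frac12\sup_{B_1}|\ell|$ and $e_0\le a_0$.

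Assume that $e_j\le a_j$ for some $j<J$. Subharmonicity gives $\sup_{B_{r_j/2}}|w|\le2^{d+1}a_j$. On $B:=B_{r_j/16}$, write $w-\ell_j=v+P$, where $P\in H_0^1(B)$ solves $\Delta P=\Delta w$ and $v$ is harmonic. By \eqref{eq:green}, $[P]_B\le C\gamma_ja_j$, and hence $[v]_B\le Ca_j$. Let $T$ be the Taylor polynomial of $v$ of degree $m$. Interior estimates yield $\sup_{B_{r_{j+1}}}|v-T|\le C\vartheta^{m+1}a_j$. From $\Pi_j(w-\ell_j)=0$ we get $T=-\Pi_jP$, and therefore
\[
\ell_{j+1}=\ell_j-\Pi_jP+\Pi_{j+1}P,\qquad w-\ell_{j+1}=(v-T)+(P-\Pi_{j+1}P).
\]
As $\sup_{B_{r_{j+1}}}|\ell_j|\ge\vartheta^ma_j$, it follows that
\[
a_{j+1}\ge(\vartheta^m-C_1\vartheta^{-d}\gamma_j)a_j,\qquad e_{j+1}\le C_1(\vartheta^{m+1}+\vartheta^{-d}\gamma_j)a_j
\]
with $C_1=C_1(d)$. Choose $\vartheta$ with $C_1\vartheta\le\frac14$, and then $\eta_0$ with $C_1\vartheta^{-d-1}\eta_0\le\frac14$. Then $e_{j+1}\le\frac12\vartheta^ma_j\le a_{j+1}$, so the induction continues. It ends with
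\[
a_J\ge r_J^ma_0\prod_{j<J}(1-C_1\vartheta^{-d-1}\gamma_j)\ge\tfrac34r_J^ma_0.
\]
Since $a_J\le C\sup_{B_{r_J}}|w|$, the lemma follows.
\end{proof}

\begin{proposition}[Wiener regularity for almost every load]\label{prop:sard}
The set of all $u\in L^p(\Omega)$ for which $A(u)$ is not Wiener regular is Haar null.
\end{proposition}

\begin{proof}
We consider thin points in $A_\psi(u)$. The upper obstacle is handled in the same way.

\emph{Step 1: a countable decomposition.} Let $\eta>0$ be a constant that will be fixed in Step~2 in terms of $d$ and $\Omega$. Let $x_0\in\mathbb Q^d$ and $R\in\{2^{-1},2^{-2},\dots\}$ satisfy $B_{10R}(x_0)\subset\Omega$. We call $x$ a \emph{witness} for $u$ if $x\in A_\psi(u)\cap B_R(x_0)$ and
\begin{equation}\label{eq:witness}
|\log R|\,\gamma(A(u),x,4R)+\sum_{j\ge0}\gamma(A(u),x,2^{-j}R)\le\eta.
\end{equation}
A summable sequence $\gamma_i\ge0$ satisfies $\liminf_{i}i\gamma_i=0$. Thus, every point of $A_\psi(u)$ at which $A(u)$ is thin is a witness for one of the countably many pairs $(x_0,R)$. We fix such a pair.

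The function $(u,x)\mapsto\gamma(A(u),x,r)$ is upper semicontinuous, because $u\mapsto A(u)$ has a closed graph. So the pairs $(u,x)$ in which $x$ is a witness for $u$ form a Borel set, and the loads with a witness in a given Borel set form a universally measurable set.

Choose $\chi\in C_c^\infty(B_{3R}(x_0))$ with $0\le\chi\le1$, $\chi=1$ on $B_{2R}(x_0)$, and $|\nabla\chi|\le2/R$. Fix $u\in L^p(\Omega)$, and for $a=(a_0,a')\in\R\times\R^d$ put
\[
\ell_a(z):=a_0+a'\cdot(z-x_0)/R,\qquad u_a:=u-\Delta(\chi\ell_a).
\]
Note that $u_a=u$ on $B_{2R}(x_0)$. It suffices to prove that $u_a$ has no witness for Lebesgue almost every $a$.

\emph{Step 2: a lower bound for the difference of two states.} Let $r:=\vartheta^JR$ with $J\ge1$. Suppose that $x$ is a witness for $u_a$, that $\tilde x$ is a witness for $u_b$, and that $|x-\tilde x|\le r$. Put
\[
w:=S(u_a)-S(u_b),\qquad\sigma:=M(u_a)-M(u_b),\qquad\ell:=\ell_{a-b}.
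\]
Then $\sigma=0$ a.e.\ outside $A(u_a)\cup A(u_b)$, and $\sup_{B_R(x)}|\ell|\ge|a-b|/2$. We check the hypotheses of Lemma~\ref{lem:persist} on $B_R(x)$. In this step, $C$ depends only on $d$ and $\Omega$.

We have $\supp\chi\subset B_{4R}(x)\cap B_{4R}(\tilde x)$. By \eqref{eq:witness}, there is therefore a Lipschitz function $\varphi\in H_0^1(B_{9R}(x_0))$ that equals one on $(A(u_a)\cup A(u_b))\cap\supp\chi$ and satisfies $\|\nabla\varphi\|_2^2\le C\eta R^{d-2}/|\log R|$. From $-\Delta(w-\chi\ell)=-\sigma$ and $\sigma w\ge0$, we obtain
\[
\|w-\chi\ell\|_{H_0^1}^2\le\int\sigma\chi\ell\dd x=\int\sigma\varphi\chi\ell\dd x\le\|w-\chi\ell\|_{H_0^1}\|\varphi\chi\ell\|_{H_0^1}.
\]
Poincar\'e's inequality gives $\|\varphi\chi\ell\|_{H_0^1}\le C|a-b|\|\nabla\varphi\|_2$. Moreover, every $v\in H_0^1(\Omega)$ satisfies
\[
[v]_{B_R(x)}\le CR^{1-d/2}|\log R|^{1/2}\|v\|_{H_0^1}.
\]
For $d\ge3$, this follows from Sobolev's inequality. For $d=2$, it follows from $\|v\|_q\le C\sqrt q\,\|v\|_{H_0^1}$ with $q=2+|\log R|$. Altogether,
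\begin{equation}\label{eq:start}
[w-\ell]_{B_R(x)}\le C\sqrt\eta\,|a-b|.
\end{equation}

In $B_R(x)$, Lemma~\ref{lem:kato} gives $\Delta w=\sigma$ and $\Delta|w|\ge|\sigma|$. Let $\varrho:=\vartheta^jR$ with $0\le j<J$, so that $r\le\varrho/32$. For $z\in\{x,\tilde x\}$, we have $B_{\varrho/16}(x)\subset\bar B_{\varrho/8}(z)$ and $B_{\varrho/4}(z)\subset B_{\varrho/2}(x)$. Two applications of Lemma~\ref{lem:mass} yield
\begin{equation}\label{eq:masses}
\int_{B_{\varrho/16}(x)}|\Delta w|\le\Big(\gamma\big(A(u_a),x,\tfrac\varrho8\big)+\gamma\big(A(u_b),\tilde x,\tfrac\varrho8\big)\Big)\varrho^{d-2}\sup_{B_{\varrho/2}(x)}|w|.
\end{equation}
By \eqref{eq:witness}, the coefficients in \eqref{eq:masses} sum over $j$ to at most $2\eta$. We now fix $\eta$ so small that \eqref{eq:start} and \eqref{eq:masses} make Lemma~\ref{lem:persist} applicable to $w(x+R\,\cdot)$. With $m=1$, and with $m=0$ if $\ell$ is constant, we get
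\begin{equation}\label{eq:lower}
|a-b|\le C\frac Rr\sup_{B_r(x)}|w|,\qquad\text{and}\qquad|a-b|\le C\sup_{B_r(x)}|w|\quad\text{if }a'=b'.
\end{equation}

\emph{Step 3: an upper bound.} Put $q:=\min(p,d)$ and $F:=|u|+2|\Delta\psi|+2|\Delta\phi|$. Then $q>d/2$ and $d-1\le q\le d$. The functions $S(u_a)-\psi$ and $S(u_b)-\psi$ are nonnegative, and each has a zero in $B_{2r}(x)$. By \eqref{eq:LS}, their Laplacians are bounded in absolute value by $F$ on $B_{4r}(x)\subset B_{2R}(x_0)$. Harnack's inequality and \eqref{eq:green} bound both functions, and hence their difference:
\begin{equation}\label{eq:upper}
\sup_{B_r(x)}|w|\le Cr^{2-d/q}\|F\|_{L^q(B_{4r}(x))}.
\end{equation}

\emph{Step 4: covering.} Fix $n\in\mathbb N$. From now on, $C$ may also depend on $q$, $R$, and $n$. Cover $B_R(x_0)$ by at most $Cr^{-d}$ cubes $Q$ of diameter $r$ from a grid. Their $4r$-neighborhoods $Q^*$ have bounded overlap. Put
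\[
\tau_Q:=r^{2-d/q}\|F\|_{L^q(Q^*)},\qquad E_Q:=\{a\mid|a|\le n,\ u_a\text{ has a witness in }Q\}.
\]
By \eqref{eq:lower} and \eqref{eq:upper}, $E_Q$ has diameter at most $C\min(1,\tau_Q/r)$, and it meets every line parallel to the $a_0$-axis in a set of diameter at most $C\tau_Q$. Fubini's theorem gives
\[
|E_Q|\le C\,\Theta(\tau_Q),\qquad\text{where }\Theta(\tau):=\tau\min(1,\tau/r)^d.
\]
The function $\Theta$ is increasing and satisfies
\[
\Theta(\tau+\tau')\le2^{d+1}\big(\Theta(\tau)+\Theta(\tau')\big),\qquad\Theta(\tau)\le\min\big(\tau^{d+1}r^{-d},\tau^qr^{1-q}\big).
\]
For $k>0$, let $F_k:=\max(F-k,0)$. Then $\tau_Q\le Ckr^2+r^{2-d/q}\|F_k\|_{L^q(Q^*)}$, and so
\[
\sum_Q|E_Q|\le Ck^{d+1}r^2+Cr^{q+1-d}\|F_k\|_q^q.
\]
The left-hand side bounds the measure of the set of all $a$ with $|a|\le n$ for which $u_a$ has a witness. Since $q\ge d-1$, we have $r^{q+1-d}\le1$. Letting first $J\to\infty$ and then $k\to\infty$ shows that this measure is zero.
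\end{proof}

Combining Lemma~\ref{lem:gateaux}, Theorem~\ref{th:criterion}, and Proposition~\ref{prop:sard}, we arrive at our first main result.

\begin{theorem}[almost everywhere $L^\infty$-Newton differentiability]\label{th:positive}
Let Assumption~\ref{ass:main} hold with $p\ge d-1$. Then, for almost every $u\in L^p(\Omega)$, the contact set $A(u)$ is Wiener regular, the map $S\colon L^p(\Omega)\to L^\infty(\Omega)$ is Fr\'echet differentiable at $u$ with derivative $\SSS(I(u))$, and \eqref{N} holds with $\GG=\DS$.
\end{theorem}

\begin{remark}
The only perturbations used to prove negligibility were constants and elements of $C_c^\infty(\Omega)$. The conclusions of Theorem~\ref{th:positive} therefore also hold for almost every $u$ in any separable Banach space that contains these functions and embeds continuously into $L^p(\Omega)$, for instance $C(\bar\Omega)$.
\end{remark}

\section{Failure of maximum norm Newton differentiability for the case $p<d-1$}\label{sec:6}

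We now show that, below the exponent $d-1$, thin points are the rule.

\begin{assumption}[standing assumption for section~\ref{sec:6}]
In addition to Assumption~\ref{ass:main}, $p<d-1$. In particular, $d\ge3$.
\end{assumption}

We begin with the wells. Since $2^{p+1-d}<1$, we can choose numbers $\theta$, $\omega$, $\nu$ close to $\frac12$ with
\begin{equation}\label{eq:params}
0<\theta<\tfrac12<\omega<\nu<1,\qquad2\nu^p\theta^{d-2p}<1.
\end{equation}
Let $e_d$ be the last unit vector. For a word $\alpha\in\{-1,1\}^k$ of length $|\alpha|=k\ge0$, put
\[
c_\alpha:=\frac12\sum_{i=1}^k\alpha_i\theta^{i-1}e_d,\qquad B_\alpha:=B_{\theta^k}(c_\alpha),\qquad W_\alpha:=\sum_{i=1}^k\alpha_i\omega^i.
\]
The empty word corresponds to $B_1$. The \emph{children} of $\alpha$ are the two words obtained by appending a letter. Their balls lie in $B_{(1/2+\theta)\theta^k}(c_\alpha)$ and have distance $(1-2\theta)\theta^k$ from each other. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2+\theta}$, and let $\chi_\alpha:=\chi(\theta^{-|\alpha|}(\cdot-c_\alpha))$. For a constant $D\ge1$, define
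\begin{gather*}
V:=D\sum_{k\ge0}\nu^k\Big(1-\sum_{|\alpha|=k}\chi_\alpha\Big),\qquad W:=\sum_{k\ge1}\omega^k\sum_{|\alpha|=k}\alpha_k\chi_\alpha,\\
H:=\frac D{1-\nu},\qquad\Psi:=V+W-H.
\end{gather*}
The function $V$ forms steep wells over a Cantor set, and $W$ varies the heights of their bottoms. Directly from the definitions, $V\ge0$ and
\begin{equation}\label{eq:VW}
V\ge D\nu^k\quad\text{outside }\bigcup_{|\alpha|=k}B_\alpha,\qquad\qquad|W-W_\alpha|\le\frac{\omega^{|\alpha|}}{1-\omega}\quad\text{on }B_\alpha.
\end{equation}
The function $\Psi$ is continuous and has compact support in $B_1$. The words of length $k$ contribute at most $CD(2\nu^p\theta^{d-2p})^{k/p}$ to its $W^{2,p}$-norm. Hence $\Psi\in W^{2,p}(\R^d)$ by \eqref{eq:params}.

In the following lemma, $b$ represents the influence of the surroundings and $\mu$ the force exerted by the obstacle.

\begin{lemma}[a stable thin point]\label{lem:well}
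Let $\kappa:=\omega(2\omega-1)/2$. If $D$ is sufficiently large in terms of $d$, $\theta$, $\omega$, and $\nu$, then the following holds. Let $0\le\mu\in L^p(B_1)$, and let $b\in C(B_1)$ satisfy
\[
|b(0)|\le1,\qquad|b(x)-b(z)|\le\kappa|x-z|\quad\forall x\in B_1,\ z\in B_1\cap\R e_d.
\]
Suppose that $g:=H+\Psi+b+U\mu$ is nonnegative in $B_1$ and that $\mu g=0$ a.e. Then there is a point $x^*\in B_1$ with $g(x^*)=0$ at which $\{g=0\}$ is thin.
\end{lemma}

\begin{proof}
Put $b_\alpha:=b+U(\mu\one_{B_1\setminus B_\alpha})$, so that
\begin{equation}\label{eq:gsplit}
g=V+W+b_\alpha+U(\mu\one_{B_\alpha}).
\end{equation}
We construct words $\alpha$ of length $k=0,1,2,\dots$, each a child of the previous one, such that
\begin{align}
|W_\alpha+b_\alpha(c_\alpha)|&\le2\omega^{k+1},\label{eq:ind1}\\
|b_\alpha(x)-b_\alpha(z)|&\le\kappa(\omega/\theta)^k|x-z|\qquad\forall x\in B_\alpha,\ z\in B_\alpha\cap\R e_d.\label{eq:ind2}
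\end{align}
The empty word has these properties. Suppose that $\alpha$ of length $k$ has them. By \eqref{eq:VW}, \eqref{eq:ind1}, and \eqref{eq:ind2},
\begin{equation}\label{eq:level}
|W+b_\alpha|\le C_0\omega^k\quad\text{on }B_\alpha,\qquad C_0:=3+\frac1{1-\omega}.
\end{equation}
It follows from \eqref{eq:gsplit} that
\begin{equation}\label{eq:zeros}
V+U(\mu\one_{B_\alpha})\le C_0\omega^k\quad\text{on }\{g=0\}\cap B_\alpha.
\end{equation}
Both terms on the left are nonnegative, and we use each of them in turn.

Let $n_k$ be the largest integer $n$ with $D\nu^{k+n}>C_0\omega^k$. Since $\omega<\nu$, the sequence $n_k$ is nondecreasing and grows linearly. Also, $n_0\to\infty$ as $D\to\infty$, so we may assume $n_0\ge1$. By \eqref{eq:VW} and \eqref{eq:zeros},
\begin{equation}\label{eq:cover}
\{g=0\}\cap B_\alpha\subset\bigcup\big\{B_\beta\mid\beta\text{ extends }\alpha,\ |\beta|=k+n_k\big\}.
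\end{equation}
If one of these $2^{n_k}$ balls carries mass of $\mu$, then it contains a zero of $g$. Evaluating \eqref{eq:zeros} there gives $\int_{B_\beta}\mu\le C\omega^k\theta^{(k+n_k)(d-2)}$. With $\lambda:=2\theta^{d-2}<1$, we obtain
\[
\int_{B_\alpha}\mu\dd x\le C\lambda^{n_k}\omega^k\theta^{k(d-2)}.
\]
Here and below, $C$ is independent of $D$, $k$, $b$, and $\mu$.

Now let $\beta$ be either child of $\alpha$, and let $\beta'$ be the other one. By \eqref{eq:cover}, $\mu=0$ a.e.\ in $B_\alpha\setminus(B_\beta\cup B_{\beta'})$, so $b_\beta-b_\alpha=U(\mu\one_{B_{\beta'}})$. The distance between the two balls is $(1-2\theta)\theta^k$, whence
\begin{equation}\label{eq:sibling}
|b_\beta-b_\alpha|+\theta^k|\nabla(b_\beta-b_\alpha)|\le C\lambda^{n_0}\omega^k\le\kappa\min\Big(1,\frac\omega\theta-1\Big)\omega^k\quad\text{on }B_\beta.
\end{equation}
The last inequality holds for large $D$, and this fixes $D$. Adding \eqref{eq:ind2} and the gradient bound in \eqref{eq:sibling} gives \eqref{eq:ind2} for $\beta$. By \eqref{eq:ind1}, we can choose the child $\beta$ so that $|W_\beta+b_\alpha(c_\alpha)|\le\omega^{k+1}$. Then \eqref{eq:ind2} and \eqref{eq:sibling} yield
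\[
|W_\beta+b_\beta(c_\beta)|\le\omega^{k+1}+2\kappa\omega^k=2\omega^{k+2},
\]
which is \eqref{eq:ind1} for $\beta$. This completes the construction.

The selected balls shrink to a point $x^*$ that lies in all of them, and $V(x^*)=0$. By \eqref{eq:gsplit}, \eqref{eq:level}, and H\"older's inequality,
\[
0\le g(x^*)\le C_0\omega^k+C\theta^{k(2-d/p)}\|\mu\|_{L^p(B_1)}\qquad\text{for all }k,
\]
so $g(x^*)=0$. Given a small $r>0$, let $k$ be the largest integer with $r<(\frac12-\theta)\theta^k$. Then $\bar B_r(x^*)$ lies in the selected ball of generation $k$. Since $d\ge3$, we have $\capa(Z,B_{2r}(x^*))\le C\capa(Z,\R^d)$ for compact sets $Z\subset\bar B_r(x^*)$. Subadditivity and \eqref{eq:cover} thus give
\[
\gamma(\{g=0\},x^*,r)\le Cr^{2-d}\,2^{n_k}\theta^{(k+n_k)(d-2)}\le C\lambda^{n_k}.
\]
Each $k$ corresponds to a bounded number of dyadic radii $r$, and $\sum_k\lambda^{n_k}<\infty$. Hence $\{g=0\}$ is thin at $x^*$.
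\end{proof}

We fix $D$ as in Lemma~\ref{lem:well}. A scaled copy of $\Psi$ produces a thin point if it is placed where the state has the right distance from the obstacle. As this location depends on the load, we place copies all along a line. Let $\Omega\subset(-L,L)^d$, and choose $\varepsilon\in(0,1)$ with $\varepsilon(3p-d)<d-1-p$. For $x'\in[-L,L]^{d-1}$ and $s>0$ with $s^\varepsilon\le\frac18$, put
\[
\Gamma_{x'}:=\{x'\}\times\R,\qquad\tau:=s^{1-\varepsilon},\qquad\rho:=s^{1+\varepsilon},\qquad z_i:=(x',is),
\]
and define
\[
\zeta_{s,x'}:=-\tau\sum_{i\in\mathbb Z,\ |is|\le L+1}\Delta\Big[\Psi\Big(\frac{\cdot-z_i}\rho\Big)\Big]\bigg|_\Omega.
\]
The map $x'\mapsto\zeta_{s,x'}\in L^p(\Omega)$ is continuous. The summands have disjoint supports, so
\begin{equation}\label{eq:cost}
\|\zeta_{s,x'}\|_p^p\le Cs^{-1}\tau^p\rho^{d-2p}=Cs^{d-1-p-\varepsilon(3p-d)},
\end{equation}
and the last exponent is positive.

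\begin{lemma}[a row of wells]\label{lem:row}
For all $r,\Lambda>0$, there is $s_0>0$ such that the following holds for all $s<s_0$, $x'\in[-L,L]^{d-1}$, and $u\in L^p(\Omega)$. Let $g_0:=S(u)-\psi$. Suppose that there is a point $\bar z\in\Gamma_{x'}$ with $B_r(\bar z)\subset\Omega$, $g_0(\bar z)=H\tau$, and
\begin{equation}\label{eq:lipline}
|g_0(x)-g_0(z)|\le\Lambda|x-z|\qquad\forall x\in B_r(\bar z),\ z\in B_r(\bar z)\cap\Gamma_{x'}.
\end{equation}
Then $A(u+\zeta_{s,x'})$ is not Wiener regular. In particular, $u+\zeta_{s,x'}\notin\RR$.
\end{lemma}

\begin{proof}
All estimates below are uniform in $u$, $x'$, and $\bar z$, and $o(\cdot)$ refers to $s\to0$. Write $\zeta:=\zeta_{s,x'}$ and $g:=S(u+\zeta)-\psi$. Choose $j$ with $|z_j-\bar z|\le s/2$, and let $B:=B_{s/2}(z_j)$. By \eqref{eq:lipline},
\begin{equation}\label{eq:flat}
|g_0-H\tau|\le\Lambda s=o(\tau)\quad\text{on }\bar B.
\end{equation}
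Since $\Delta\Psi\in L^p$ has compact support and $d\ge3$, we have $U|\Delta\Psi|\le C\min(1,|\cdot|^{-1})$. Lemma~\ref{lem:kato} therefore gives
\[
|g(x)-g_0(x)|\le U|\zeta|(x)\le C\tau\sum_i\min\Big(1,\frac\rho{|x-z_i|}\Big).
\]
On $\bar B$, we have $|x-z_i|\ge|i-j|s/2$. The right-hand side is thus at most $C\tau$ on $\bar B$, and at most $C\tau s^\varepsilon|\log s|=o(\tau)$ on $\partial B$.

For small $s$, it follows that $0<g_0<c_*$ and $g<c_*$ on $\bar B$. Hence $M(u)=0$ in $B$, and $\mu:=-M(u+\zeta)\one_B$ satisfies $\mu\ge0$ and $\mu g=0$. The function
\[
v:=g-g_0-\tau\Psi\big((\cdot-z_j)/\rho\big)
\]
solves $-\Delta v=\mu$ in $B$, with $|v|\le C\tau$ in $B$ and $|v|=o(\tau)$ on $\partial B$. The minimum principle gives $v\ge-o(\tau)$ in $B$. By \eqref{eq:flat}, $g>0$ in $B\setminus B_\rho(z_j)$, and so $\mu$ vanishes there. Testing $-\Delta v=\mu$ with a cutoff function supported in $B_{2\rho}(z_j)$ yields $\int\mu\le C\tau\rho^{d-2}$. Consequently, $U\mu\le C\tau(\rho/s)^{d-2}=o(\tau)$ on $\partial B$. The function $v_0:=v-U\mu$ is harmonic in $B$ and $o(\tau)$ on $\partial B$, which implies
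\[
|v_0|+\rho|\nabla v_0|=o(\tau)\quad\text{on }B_\rho(z_j).
\]

We now rescale. On $B_1$, we have $\tau^{-1}g(z_j+\rho\,\cdot)=H+\Psi+b+U\hat\mu$, where
\[
b:=\tau^{-1}(g_0+v_0)(z_j+\rho\,\cdot)-H,\qquad\hat\mu:=\tau^{-1}\rho^2\mu(z_j+\rho\,\cdot).
\]
Here $b(0)=o(1)$ by \eqref{eq:flat}. By \eqref{eq:lipline}, $|b(x)-b(z)|\le(\Lambda\rho/\tau+o(1))|x-z|$ for all $x\in B_1$ and $z\in B_1\cap\R e_d$. For small $s$, Lemma~\ref{lem:well} provides a point of $\{g=0\}\cap B_\rho(z_j)$ at which $\{g=0\}$ is thin. In $B$, this set coincides with $A(u+\zeta)$. The last assertion follows from Theorem~\ref{th:criterion}.
\end{proof}

For loads in $L^p(\Omega)$, the state need not be Lipschitz. The weaker property \eqref{eq:lipline} nevertheless holds on most lines.

\begin{lemma}[Lipschitz bounds at the points of a line]\label{lem:lines}
There is $C=C(d,p,\Omega)$ with the following property. For all $f\in L^p(\Omega)$ and $\Lambda>0$, the estimate
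\[
|Uf(x)-Uf(z)|\le\Lambda|x-z|\qquad\forall x\in\Omega,\ z\in\Omega\cap\Gamma_{x'}
\]
holds for all $x'\in\R^{d-1}$ outside a set of measure at most $C\Lambda^{-p}\|f\|_p^p$.
\end{lemma}

\begin{proof}
Let $m$ be the Hardy--Littlewood maximal function on $\R^{d-1}$ of $\int_\R|f(\cdot,t)|^p\dd t$. For $z\in\Gamma_{x'}$ and all $\varrho>0$, we have $\|f\|_{L^p(B_\varrho(z))}\le Cm(x')^{1/p}\varrho^{(d-1)/p}$. Put $r:=|x-z|$. By H\"older's inequality, the potential of $f\one_{B_{2r}(z)}$ is bounded by $Cm(x')^{1/p}r^{2-1/p}$. For $\varrho=2^jr\le\operatorname{diam}\Omega$ with $j\ge1$, the potential of $f\one_{B_{2\varrho}(z)\setminus B_\varrho(z)}$ has a gradient bounded by $Cm(x')^{1/p}\varrho^{1-1/p}$ on $\bar B_r(z)$. Summing over $j$ gives $|Uf(x)-Uf(z)|\le Cm(x')^{1/p}r$. The claim follows from the weak type $(1,1)$ estimate for $m$.
\end{proof}

Superposing rows on random lines now leads to our second main result.

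\begin{theorem}[almost everywhere failure of $L^\infty$-Newton differentiability]\label{th:negative}
Let Assumption~\ref{ass:main} hold with $p<d-1$.
\begin{enumerate}
\item For almost every $u\in L^p(\Omega)$ with $A(u)\ne\emptyset$, the set $A(u)$ is thin at one of its points and $S\colon L^p(\Omega)\to L^\infty(\Omega)$ is not G\^ateaux differentiable at $u$.
\item For every map $\GG$ that assigns to each load a nonempty set of bounded linear operators from $L^p(\Omega)$ to $L^\infty(\Omega)$, condition \eqref{N} fails at almost every $u\in L^p(\Omega)$ with $A(u)\ne\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gateaux}, Theorem~\ref{th:criterion}, and Proposition~\ref{prop:anyG}, both assertions follow once we know that $\{u\in\RR\mid A(u)\ne\emptyset\}$ is Haar null.

\emph{Step 1: one row.} Let $\mathcal C\subset L^p(\Omega)$ be compact and $\delta>0$. We claim that, for all sufficiently small $s$ and all $u\in\mathcal C$,
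\begin{equation}\label{eq:onerow}
\big|\{x'\in[-L,L]^{d-1}\mid u+\zeta_{s,x'}\notin\RR\}\big|\ge\frac{|\{M(u)<0\}|}{2L}-\delta.
\end{equation}
The functions $g_0=S(u)-\psi$, $u\in\mathcal C$, are equicontinuous on $\bar\Omega$ and at least $c_*$ on $\partial\Omega$. So there is $r>0$ such that $B_{2r}(\bar z)\subset\Omega$ whenever $u\in\mathcal C$ and $g_0(\bar z)\le c_*/2$. By \eqref{eq:LS}, the functions $f:=-\Delta g_0$ are bounded in $L^p(\Omega)$. The functions $g_0-Uf$ are harmonic and uniformly bounded in $\Omega$, and hence uniformly Lipschitz on the balls $B_r(\bar z)$. By Lemma~\ref{lem:lines}, there is $\Lambda=\Lambda(\mathcal C,\delta)$ with the following property: for each $u\in\mathcal C$ and all $x'$ outside a set of measure at most $\delta$, \eqref{eq:lipline} holds at every $\bar z\in\Gamma_{x'}\cap\Omega$ with $g_0(\bar z)\le c_*/2$.

The set of $x'$ for which $\Gamma_{x'}$ meets $A_\psi(u)$ has measure at least $|A_\psi(u)|/(2L)$, and $|A_\psi(u)|\ge|\{M(u)<0\}|$. On such a line, $g_0$ takes every value in $[0,c_*)$. In particular, it takes the value $H\tau$ as soon as $H\tau\le c_*/2$. Lemma~\ref{lem:row} now gives \eqref{eq:onerow}. By symmetry, \eqref{eq:onerow} remains true with $-\zeta_{s,x'}$ and $\{M(u)>0\}$ in place of $\zeta_{s,x'}$ and $\{M(u)<0\}$.

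\emph{Step 2: infinitely many rows.} Let $X_k$, $k\ge k_0$, be independent and uniformly distributed on $[-L,L]^{d-1}$, where $k_0\varepsilon\ge3$. Put
\[
\xi_k:=(-1)^k\zeta_{2^{-k},X_k},\qquad\xi:=\sum_{k\ge k_0}\xi_k.
\]
By \eqref{eq:cost}, the terms are bounded in $L^p(\Omega)$ by a deterministic geometric sequence, and each of them ranges over a compact set. Fix $u\in L^p(\Omega)$. Then all the loads $u_k:=u+\xi-\xi_k$ lie in one deterministic compact set $\mathcal C$.

Let $\mathcal E$ be the event $\{u+\xi\in\RR\}$, and let $\mathcal F_k$ be the $\sigma$-algebra generated by all $X_j$ with $j\ne k$. The load $u_k$ is $\mathcal F_k$-measurable, and $X_k$ is independent of $\mathcal F_k$. For even $k$, \eqref{eq:onerow} therefore yields
\begin{equation}\label{eq:cond}
\PP(\mathcal E\mid\mathcal F_k)\le1-(2L)^{-d}|\{M(u_k)<0\}|+\delta_k
\end{equation}
with deterministic numbers $\delta_k\to0$. Since $X_j$ is $\mathcal F_k$-measurable for $j<k$, the martingale convergence theorem gives
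\[
\|\one_{\mathcal E}-\PP(\mathcal E\mid\mathcal F_k)\|_{L^2(\PP)}\le\|\one_{\mathcal E}-\PP(\mathcal E\mid X_j,\,j<k)\|_{L^2(\PP)}\to0.
\]
Further, $M(u_k)\to M(u+\xi)$ in $L^1(\Omega)$, so that
\[
\liminf_{k\to\infty}|\{M(u_k)<0\}|\ge|\{M(u+\xi)<0\}|.
\]
Passing to the limit in \eqref{eq:cond} along a subsequence, we find that, almost surely,
\[
\one_{\mathcal E}\le1-(2L)^{-d}|\{M(u+\xi)<0\}|.
\]
The odd indices give the same inequality with $\{M(u+\xi)>0\}$. Thus $M(u+\xi)=0$ almost surely on $\mathcal E$. As $\xi$ does not depend on $u$, the Borel set $\{u\in\RR\mid M(u)\ne0\}$ is Haar null.

\emph{Step 3: contact without force.} It remains to consider the closed set of loads with $M(u)=0$ and $A(u)\ne\emptyset$. Suppose that $M(u+t_i)=0$ for $t_1<t_2<t_3$. Then $S(u+t_i)=(-\Delta)^{-1}(u+t_i)$, so $S(u+t_1)<S(u+t_2)<S(u+t_3)$ everywhere in $\Omega$, and $A(u+t_2)=\emptyset$. The set in question therefore meets each line with direction $1$ in at most two points, and it is Haar null.
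\end{proof}

\begin{remark}~
\begin{itemize}
\item The loads with $A(u)\ne\emptyset$ include the nonempty open set $\{u\mid M(u)\ne0\}$. They are therefore not negligible themselves.
\item Theorems~\ref{th:positive} and~\ref{th:negative} also hold for the unilateral problem $\phi\equiv\infty$. Indeed, on the open set $\{u\mid\max S(u)<n\}$, its solution map agrees with that for $\phi\equiv n$, and countably many such sets with $n$ large cover $L^p(\Omega)$.
\end{itemize}
\end{remark}

\section{Two examples with constant obstacles}\label{sec:7}

We close with two examples that involve no notion of measure on $L^p(\Omega)$.

\begin{assumption}[standing assumptions for section~\ref{sec:7}]
$d\ge3$, $\Omega=B_1$, $\psi\equiv-1$, and $\phi\equiv1$.
\end{assumption}

The first shows that, for $d\ge3$, the statement about \eqref{N} in Theorem~\ref{th:positive} cannot be extended to all loads, however large $p$ is.

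\begin{example}[an exceptional constant load]
For $u\equiv-2d$, we have $S(u)=|x|^2-1$. For small $a>0$, put
\[
g_a(r):=r^2-\frac d{d-2}a^2+\frac2{d-2}a^dr^{2-d}\quad\text{for }r\ge a,\qquad g_a(r):=0\quad\text{for }r<a.
\]
Then $g_a\ge0$ is of class $C^1$, and $\Delta[g_a(|x|)]=2d\,\one_{\{|x|>a\}}$. Hence $S(u-t_a)=g_a(|x|)/g_a(1)-1$, where
\[
t_a:=\frac{2d}{g_a(1)}-2d=\frac{2d^2}{d-2}a^2+o(a^2).
\]
The multiplier has support $\bar B_a$, so the only element of $\DS(u-t_a)$ is $\SSS(\Omega\setminus\bar B_a)$. For $h=-t_a$, the remainder in \eqref{N} equals $-|x|^2$ on $B_a$. Its maximum norm is at least $a^2$, which is not $o(t_a)$. Thus \eqref{N} fails at $u$ for $\GG=\DS$.
\end{example}

The second shows that, for $p<d-1$, the failure is stable under all small bounded perturbations.

\begin{example}[a ball of irregular loads]
Let $d/2<p<d-1$, and consider the loads $u=-4d+h$ with $\|h\|_\infty\le1$. Comparison with the load $-2d$ shows that $0\in A_\psi(u)$. By \eqref{eq:LS} and elliptic regularity, the functions $g_0=S(u)+1$ have a common Lipschitz constant $\Lambda$ on $\bar\Omega$. They equal one on $\partial\Omega$. Lemma~\ref{lem:row}, with $x'=0$ and $r=1/(2\Lambda)$, therefore provides a single $s$ such that $u_*:=-4d+\zeta_{s,0}$ satisfies
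\[
u_*+h\notin\RR\qquad\text{for all }h\in L^\infty(\Omega)\text{ with }\|h\|_\infty\le1.
\]
In particular, the Lipschitz curve $t\mapsto S(u_*+t)\in C_0(\Omega)$ is nowhere differentiable on $[-1,1]$. By the proof of Proposition~\ref{prop:anyG}, every $\GG$ violates \eqref{N} at $u_*+t$ for almost every $t\in[-1,1]$. By Theorem~\ref{th:known}(iii), the same curve is Newton differentiable in $H_0^1(\Omega)\cap L^q(\Omega)$ for every finite $q$.
\end{example}

\end{document}
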